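# Optimal Marginal Release Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal tables are among the most requested statistics of a multidimensional dataset. Cormode, Kulkarni and Srivastava showed that $N$ users with $d$ binary attributes can release any $k$-way marginal under $\epsilon$-local differential privacy with total variation error $\tilde O((2d)^{k/2}/(\epsilon\sqrt N))$. We determine the optimal error. For every $k\le d$ and $\epsilon\le d/2$, it is $\Theta(\sqrt{V/N})$ once $N\ge kV$, where $V$ is the value of a convex program and the constants are absolute. We evaluate $V$ up to an absolute constant when $\epsilon\le 1+k/5$ or $k^2\le\epsilon\le d/k$, and up to a factor $O(k^3)$ elsewhere. At large budgets, our protocols improve on the known guarantees by a factor exponential in $k$. The lower bound covers all non-interactive protocols and all estimators, and extends to sequentially interactive protocols for large $N$.

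## 1. Introduction

Under local differential privacy (LDP), each user randomizes their record before anyone else sees it. No trusted aggregator is needed, but accurate answers require large populations. The cost is especially high for questions about how attributes vary together, since one short report must inform many combinations of attributes.

Cormode, Kulkarni and Srivastava [7] compared six protocols for this task. In the best, InpHT, a user samples one of the $T=\sum_{j=1}^k\binom dj$ Hadamard coefficients of degree at most $k$ and reports it by randomized response. Their main theorem [7, Theorem 4] bounds the total variation error of any $k$-way marginal by
$$\tilde O\Big(\frac{2^{k/2}\sqrt T}{\epsilon\sqrt N}\Big)=\tilde O\Big(\frac{(2d)^{k/2}}{\epsilon\sqrt N}\Big).$$
The analysis is for bounded $\epsilon$. Beyond that, a one-bit report gains almost nothing from more budget.

**Motivating example: a long questionnaire.** Suppose that we want the 3-way marginals of 100 yes/no answers at $\epsilon=3$. The variance calculation for InpHT asks for about $356{,}000/\alpha^2$ users to reach expected error $\alpha$. If each user instead randomizes up to four well-chosen parities together (Section 4.2), then $33{,}000/\alpha^2$ users suffice. We want to know how far such savings can go.

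**Our Contributions.** Throughout, $d\ge2$, $1\le k\le d$ and $0<\epsilon\le d/2$. The last restriction is mild: at $\epsilon=d\ln2$, a user may already send the whole record unchanged half of the time. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

We define a quantity $V=V(d,k,\epsilon)$ and prove that the optimal error $R$ satisfies
$$\min\{k^{-1/2},\sqrt{V/N}\}\ \lesssim\ R\ \le\ \tfrac12\sqrt{V/N}$$
for every $N$ (Section 4.1). We then give explicit protocols and matching bounds (Sections 4.2 and 4.3), which show that
$$V\asymp\begin{cases}\dbinom{d+k}{k}\Big(1+\dfrac{k}{\sqrt d}\Big)\dfrac{e^\epsilon}{(e^\epsilon-1)^2}&\text{if }\epsilon\le1+k/5,\\[3mm] \Big(\dfrac{d}{2\epsilon}\Big)^k&\text{if }k^2\le\epsilon\le d/k.\end{cases}$$
For every $\epsilon\ge1$, an explicit formula gives $V$ within a factor $O(k^3)$. This factor is polylogarithmic in $V$, because $V\ge2^k-1$. Section 5 treats simultaneous accuracy, interaction and non-binary attributes. The longer proofs are in the Appendix.

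## 2. Related Work

### 2.1 Local Differential Privacy

The two extreme orders are well understood. The case $k=1$ is mean estimation on the cube [9, 10], and $k=d$ is distribution estimation [9, 18]. Bhowmick et al. [4] gave randomizers for large $\epsilon$ that favor a spherical cap or a Hamming ball around the input. Chen, Kairouz and Özgür [6] combined multi-bit randomized response with Hadamard structure to estimate histograms. Our protocols build on both ideas. Our lower bound follows the Fisher information and Assouad methods for constrained channels [1, 3, 9].

### 2.2 Publishing Marginals Privately

**Weighted Fourier methods.** Fourier release of marginals began with Barak et al. [2]. Unequal allocation of noise was studied in [8]. Xiao et al. [17] and Lebeda, Nikolov and Tang [13] found the optimal Gaussian allocation for a trusted aggregator. For $\epsilon\le1$, our upper bound also follows by putting the weights of [13] into the local factorization mechanism of Edmonds, Nikolov and Ullman [11]. In that range our contribution is the matching lower bound.

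**General workloads.** The characterization of non-interactive LDP in [11] is for small $\epsilon$ and loses the logarithm of the number of queries. Total variation is a maximum over $2^{2^k}$ queries per table, so here that loss is exponential in $k$. McKenna et al. [14] numerically optimize the variance of unbiased LDP mechanisms. Our $V$ is essentially their objective, specialized to marginals and symmetrized. We evaluate it and show that it also limits biased estimators.

**Views.** CALM [19] assigns each user a set of $\ell$ attributes and runs a frequency oracle on it. This does benefit from a large budget, but its variance bound is above the optimum by a factor exponential in $k$ (Section 4.3).

**Fourier analysis on the cube.** Kirshner and Samorodnitsky [12] showed that Hamming spheres nearly maximize Fourier weight at many levels, with losses polynomial in $d$. Our Lemma 1 is a form of their upper bound, and we do not claim it as new. We include a short proof using the tensorization method of Polyanskiy and Samorodnitsky [16]. Our Lemma 2 supplies private randomizers that match it at every level, with a loss independent of $d$.

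## 3. Model And Preliminaries

User $i$ holds a record $x_i\in\{\pm1\}^d$. For $S\subseteq[d]$, let $\chi_S(x)$ be the product of the coordinates of $x$ in $S$. Expectations, norms and densities on the cube refer to the uniform measure unless stated otherwise. We write
$$\hat g(S)=\mathsf E[g\chi_S],\qquad W_j(g)=\sum_{|S|=j}\hat g(S)^2 .$$

### 3.1 Local Differential Privacy

**Definition 1.** A randomizer $Q$ is *$\epsilon$-LDP* if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$, using densities for non-discrete outputs. In a *non-interactive* protocol, user $i$ sends one message through an $\epsilon$-LDP randomizer $Q_i$, which may depend on a public random seed. In a *sequentially interactive* protocol, $Q_i$ may also depend on earlier messages.

Let
$$\mathcal F_\epsilon=\{f>0:\ \mathsf Ef=1,\ \max f\le e^\epsilon\min f\}.$$
If the input to an $\epsilon$-LDP randomizer is uniform, then its posterior density $f_y$ given any output $y$ lies in $\mathcal F_\epsilon$. Each $f\in\mathcal F_\epsilon$ takes values in $[e^{-\epsilon},e^\epsilon]$. Expanding $\mathsf E[(e^\epsilon-f)(f-e^{-\epsilon})]\ge0$ gives
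$$\sum_{j\ge1}W_j(f)=\mathsf{Var}f\le\kappa:=\frac{(e^\epsilon-1)^2}{e^\epsilon}.\tag{1}$$

### 3.2 Marginal Tables

For a distribution $P$, put $\theta_S=\mathsf E_P\chi_S$. Its marginal on a $k$-set $\beta$ is $P_\beta(z)=2^{-k}\sum_{S\subseteq\beta}\theta_S\chi_S(z)$. Any estimate $\hat P_\beta$ can be expanded in the same way, with coefficients $\hat\theta_S$. Its total variation error is
$$\tfrac12\sum_z|\hat P_\beta(z)-P_\beta(z)|=\tfrac12\Big\|\sum_{S\subseteq\beta}(\hat\theta_S-\theta_S)\chi_S\Big\|_1\le\tfrac12\Big(\sum_{S\subseteq\beta}(\hat\theta_S-\theta_S)^2\Big)^{1/2}.\tag{2}$$

**Definition 2.** As in [7], let $P$ be the empirical distribution of the $N$ records. The *error* of a protocol is its expected total variation error, maximized over datasets and $k$-sets $\beta$. We write $R=R(N)$ for the infimum of the error over non-interactive $\epsilon$-LDP protocols. The *i.i.d. error* is defined likewise, with records drawn independently from a worst-case $P$ whose marginals are the target.

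**Definition 3.** Let $a_j=\binom kj\binom dj$. Let $\mathcal W$ be the convex hull of the vectors $(W_1(f),\dots,W_k(f))$ with $f\in\mathcal F_\epsilon$. Set
$$V=\min_{w\in\mathcal W}\ \sum_{j=1}^k\frac{a_j}{w_j}.$$

The set $\mathcal W$ is compact and contains a positive vector, so the minimum is finite and attained. Since $w_j\le\binom dj$, we have $V\ge2^k-1$. With $W_j^*=\max_{f\in\mathcal F_\epsilon}W_j(f)$,
$$\sum_{j=1}^k\frac{a_j}{W_j^*}\le V\le\Big(\sum_{j=1}^k\sqrt{a_j/W_j^*}\Big)^2\le k\sum_{j=1}^k\frac{a_j}{W_j^*}.\tag{3}$$
For the middle inequality, mix the $k$ maximizers with probabilities proportional to $\sqrt{a_j/W_j^*}$.

## 4. Private Marginal Release

Our protocols share one template and differ only in their noise. Fix a finitely supported distribution $\nu$ on $\mathcal F_\epsilon$ with $w_j=\mathsf E_{f\sim\nu}W_j(f)>0$ for $1\le j\le k$.

*User routine.* Draw a density from $\nu$ and permute its coordinates uniformly at random, obtaining $F_i$. Draw $Z_i$ with density $F_i$. Send $F_i$ and the coordinatewise product $Y_i=x_iZ_i$.

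*Aggregator routine.* Set $\hat\theta_\emptyset=1$. For $1\le|S|=j\le k$, set
$$\hat\theta_S=\frac{\binom dj}{Nw_j}\sum_{i=1}^N\hat F_i(S)\,\chi_S(Y_i).$$

InpHT corresponds to the densities $1+\tanh(\epsilon/2)\chi_S$, with $S$ uniform among the $T$ choices.

### 4.1 Accuracy Guarantees

**Theorem 1 (Master theorem).** *For all $N\ge1$,*
$$\min\{k^{-1/2},\sqrt{V/N}\}\lesssim R\le\tfrac12\sqrt{V/N}.$$

*Proof of the upper bound.* The density $F_i$ is independent of the record, and $\Pr[Y_i=y\mid F_i]=2^{-d}F_i(x_iy)$. Hence the template is $\epsilon$-LDP.

We have $\mathsf E[\chi_S(Y_i)\mid F_i]=\chi_S(x_i)\hat F_i(S)$ and $\mathsf E\hat F_i(S)^2=w_j/\binom dj$. So $\hat\theta_S$ is unbiased, with variance at most $\binom dj/(Nw_j)$ on every dataset. A $k$-set has $\binom kj$ subsets of size $j$, so (2) bounds the error by $\frac12(\sum_ja_j/(Nw_j))^{1/2}$. Choose $\nu$ attaining $V$. ∎

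The idea behind the lower bound is that any protocol induces a point of $\mathcal W$ through its posteriors. That point limits what the messages reveal about small perturbations of the uniform distribution. It remains to evaluate $V$, which means finding private densities with large Fourier weight at the right levels.

### 4.2 Parity Based Methods

**Randomized Response With Swaps (InpSwap).** Fix $j\ge1$ and $0\le m\le\min\{j,d-j\}$. Consider the $m+1$ independent parities
$$\chi_{\{1,\dots,j\}},\quad\chi_{\{1,j+1\}},\ \dots,\ \chi_{\{m,j+m\}}.$$
Let $f$ be proportional to $e^\epsilon$ where they all equal $1$, and to $1$ elsewhere. With this noise, the user in effect applies $2^{m+1}$-ary randomized response to these parities of a permuted record. A message of $O(k\log d)$ bits conveys everything the aggregator uses.

Every nonempty product of these parities has Fourier coefficient $(e^\epsilon-1)/(e^\epsilon-1+2^{m+1})$ in $f$. Multiplying the first parity by any subset of the others swaps attributes in and out, and leaves the degree equal to $j$. One report therefore informs $2^m$ coefficients of degree $j$. If $2^m\le e^\epsilon$, then
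$$W_j(f)\ge2^m\Big(\frac{e^\epsilon-1}{e^\epsilon-1+2^{m+1}}\Big)^2\ge\frac{\kappa}{9}\cdot\frac{2^m}{e^\epsilon}.\tag{4}$$
When $2^m$ is close to $e^\epsilon$, a constant fraction of the total allowed by (1) lands on one level. InpSwap mixes these densities over $j$ as in (3).

**Theorem 2.** *If $\epsilon\le1+k/5$, then*
$$V\asymp\frac1\kappa\binom{d+k}{k}\Big(1+\frac k{\sqrt d}\Big),$$
*and InpSwap attains this value. The lower bound on $V$ holds for every $\epsilon$.*

### 4.3 Hamming Ball Based Methods

For larger budgets, the low levels cannot absorb all the weight allowed by (1). To describe the true limit, let
$$D(\rho)=\int_0^\rho\operatorname{artanh}\sigma\,d\sigma=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho).$$
Write $\operatorname{arcosh}_+a=\operatorname{arcosh}\max\{a,1\}$. For $0<\rho<1$ and $0\le u\le\frac12$, define
$$\Phi(\rho,u)=2\int_0^u\operatorname{arcosh}_+\frac{\rho}{2\sqrt{v(1-v)}}\,dv .$$
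Finally, set
$$\psi_j(\epsilon)=d\,\Phi\Big(\rho,\frac{\min\{j,d-j\}}d\Big),\qquad\text{where }dD(\rho)=\epsilon.$$

**Lemma 1 (cf. [12]).** *Every density $f\le e^{dD(\rho)}$ satisfies $W_j(f)\le e^{d\Phi(\rho,u)}$, where $u=\min\{j,d-j\}/d$. In particular, $W_j^*\le e^{\psi_j(\epsilon)}$.*

**Ball Noise (InpBall).** The matching densities mix uniform noise with noise from a Hamming ball that covers about $e^{-\epsilon}$ of the cube. To reach high levels, we also fix one parity inside the ball, which moves Fourier weight to the level we want.

**Lemma 2.** *If $\epsilon\ge1$ and $1\le j\le d$, then $W_j^*\gtrsim e^{\psi_j(\epsilon)}/j^2$.*

**Theorem 3.** *Let $\epsilon\ge1$ and $B=\sum_{j=1}^k\binom kj\binom dje^{-\psi_j(\epsilon)}$.*

*(a) $B\le V\lesssim k^3B$.*

*(b) If $k^2\le\epsilon\le d/k$, then $V\asymp(d/2\epsilon)^k$.*

*InpBall attains both upper bounds.*

Part (a) is immediate from the two lemmas and (3). For low-order marginals, we can also remove the threshold $k^{-1/2}$ from Theorem 1.

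**Corollary 1.** *For every $N\ge1$:*

*(a) if $k\le\sqrt d$ and $\epsilon\le1+k/5$, then $R\asymp\min\big\{1,\sqrt{\binom dk/(\kappa N)}\big\}$;*

*(b) if $k^2\le\epsilon\le d/k$, then $R\asymp\min\big\{1,(d/2\epsilon)^{k/2}/\sqrt N\big\}$.*

**Summary of marginal release methods.** The table gives $N$ times the squared error bound for $k\le\sqrt d$, up to constants. The two middle rows are for comparison only. We obtained them from the standard variances of the cited randomizers. For views, this means minimizing $2^k(1+2^\ell/\kappa)\binom dk/\binom\ell k$ over $\ell$.

| Method | $\epsilon\le1$ | $1\le\epsilon\le1+k/5$ | $k^2\le\epsilon\le d/k$ |
|---|---|---|---|
| InpHT [7] | $2^k\binom dk/\epsilon^2$ | $2^k\binom dk$ | $2^k\binom dk$ |
| Weights of [13], randomizer of [4] | $\binom dk/\epsilon^2$ | $\binom dk/\epsilon$ | $\binom dk/\epsilon$ |
| Averaged views, as in [19] | $2^k\sqrt k\binom dk/\epsilon^2$ | $2^k\sqrt k\binom dke^{-\epsilon}$ | $(2d\ln2/\epsilon)^k$ |
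| **This paper (optimal)** | $\binom dk/\epsilon^2$ | $\binom dke^{-\epsilon}$ | $(d/2\epsilon)^k$ |

At $\epsilon=k/5$, and throughout the last column, the gain over every other row is $e^{\Omega(k)}$.

## 5. Applications and Extensions

### 5.1 All Marginals At Once

Model fitting often needs every table to be accurate simultaneously. We use Bernstein's inequality in Hilbert space [15]: for independent centered vectors with norms at most $L$ and total second moment at most $s^2$, the norm of the sum exceeds $t$ with probability at most $2\exp(-t^2/(2s^2+2Lt/3))$.

In the optimal template, one user's centered contribution to $(N\hat\theta_S)_{\emptyset\ne S\subseteq\beta}$ has norm at most $2V$ and second moment at most $V$. By (2), a given table has error above $\alpha\le\frac12$ with probability at most $2e^{-N\alpha^2/V}$. So $N\ge V\alpha^{-2}\ln(2\binom dk/\eta)$ users make all tables $\alpha$-accurate with probability $1-\eta$.

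### 5.2 Interaction

For large populations, adapting to earlier messages gains at most a constant factor.

**Theorem 4.** *If $N\ge d\binom dkV$, every sequentially interactive $\epsilon$-LDP protocol has error $\gtrsim\sqrt{V/N}$.*

### 5.3 Categoric Attributes

Cormode et al. conjectured that a scheme based on the Efron–Stein decomposition would be among the best for non-binary data. With the weights of [13], such a scheme is optimal in the following sense.

**Corollary 2.** *Let each attribute take $r\ge2$ values, let $\epsilon\le1$, and put $\Lambda_r=\sum_{j=1}^k(r-1)^j\sqrt{a_j}$. If $N\ge k\log_2r\cdot\Lambda_r^2/\kappa$, then the optimal non-interactive i.i.d. error is $\asymp\Lambda_r/(\epsilon\sqrt N)$. It is attained by reporting one sampled coefficient per user.*

## 6. Concluding Remarks

The optimal error of locally private marginal release is governed by how much Fourier weight a private density can place on low levels. Two gaps remain. Outside the ranges of Theorems 2 and 3(b), our explicit formula determines $V$ only within $O(k^3)$. Outside the ranges of Corollary 1, when $N<kV$, we determine the error only within $O(\sqrt k)$. Estimators that exploit the nonnegativity of the tables may help in that last regime.

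## Appendix A. Deferred Proofs

### A.1 Evaluating $V$ for small budgets

**Proof of Theorem 2.** Put $\Lambda=\sum_{j=1}^k\sqrt{a_j}$. By (1) and Cauchy–Schwarz, $V\ge\Lambda^2/\kappa$ for every $\epsilon$.

For the upper bound, let $M=\min\{\lfloor\epsilon/\ln2\rfloor,\lfloor k/3\rfloor\}$. Since $2^{k/3}\ge e^{k/5}\ge e^{\epsilon-1}$, we have $e^\epsilon/5\le2^M\le e^\epsilon$. At level $j$, use $m_j=\min\{M,j,d-j\}$. Then (3) and (4) give
$$V\le\frac{45}\kappa\Big(\sum_{j=1}^kt_j\Big)^2,\qquad t_j=\sqrt{a_j2^{M-m_j}}.$$
For $M\le j\le d-M$ we have $t_j=\sqrt{a_j}$. Outside this range the terms decay geometrically, because $3M\le k\le d$:
$$\frac{t_j^2}{t_{j+1}^2}=\frac{2(j+1)^2}{(k-j)(d-j)}\le\frac12\quad(1\le j<M),$$
$$\frac{t_{j+1}^2}{t_j^2}=\frac{2(k-j)(d-j)}{(j+1)^2}\le\frac12\quad(d-M\le j<k).$$
Hence $\sum_jt_j\lesssim\Lambda$, and $V\asymp\Lambda^2/\kappa$.

It remains to estimate $\Lambda$. The numbers $p_j=a_j/\binom{d+k}k$ for $0\le j\le k$ form a hypergeometric distribution. Write $\mu$ for its mean. Its variance is
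$$s^2=\frac{k^2d^2}{(d+k)^2(d+k-1)}\asymp\frac{k^2}d.$$
Cauchy–Schwarz with weights $1+(j-\mu)^2/(1+s)^2$ gives $(\sum_j\sqrt{p_j})^2\lesssim1+s$.

Conversely, this distribution is log-concave, and every log-concave distribution on the integers with variance $s^2$ has $\max_jp_j\lesssim1/(1+s)$ [5, Theorem 1.1]. So $(\sum_j\sqrt{p_j})^2\ge1/\max_jp_j\gtrsim1+s$. As $a_0\le a_1$, dropping $j=0$ changes the sum by at most a factor of two. Thus $\Lambda^2\asymp\binom{d+k}k(1+k/\sqrt d)$. ∎

### A.2 Evaluating $V$ for large budgets

We first collect some elementary facts. The series $D(\rho)=\sum_{n\ge1}\rho^{2n}/(2n(2n-1))$ gives
$$\rho^2/2\le D(\rho)\le\rho^2(1+\rho^2)/2\le\rho^2.\tag{5}$$
Also $D(0.91)>\frac12$, so $dD(\rho)\le d/2$ implies $\rho<0.91$. Let $h$ be the binary entropy in nats. We use the standard bound
$$\binom dj\ge\frac{e^{dh(j/d)}}{\sqrt{8j(1-j/d)}}\qquad(0<j<d).\tag{6}$$

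The function $\Phi(\rho,u)$ is the integral of $2/\sqrt{\sigma^2-4v(1-v)}$ over those $(\sigma,v)\in(0,\rho)\times(0,u)$ where the radicand is positive. Integrating first in $v$ gives
$$\Phi(\rho,u)=\int_0^\rho\Big(\operatorname{artanh}\sigma-\operatorname{arcosh}_+\frac{1-2u}{\sqrt{1-\sigma^2}}\Big)d\sigma.\tag{7}$$

Let $u^*=(1-\sqrt{1-\rho^2})/2\ge\rho^2/4$. The function $\Phi(\rho,\cdot)$ is constant on $[u^*,\frac12]$. Define
$$\zeta(v)=\frac{\rho+\sqrt{\rho^2-4v(1-v)}}{2(1-v)}\quad(0\le v\le u^*),\qquad\zeta(v)=\sqrt{\frac v{1-v}}\quad(u^*<v\le\tfrac12).$$
In both cases $2\ln\zeta(v)=2\operatorname{arcosh}_+\frac\rho{2\sqrt{v(1-v)}}-h'(v)$ for $v>0$, so
$$2\int_0^u\ln\zeta(v)\,dv=\Phi(\rho,u)-h(u).\tag{8}$$
On $[0,u^*]$, $\zeta(v)$ is the larger root of $z^2-\rho z+v(1-z^2)$. This polynomial is positive for $z>\rho$, and it increases with $v$ when $|z|<1$. Hence, on that interval, $\zeta$ is at most $\rho$ and nonincreasing.

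**Proof of Lemma 1.** Write $E=dD(\rho)$ and assume $W_j(f)>0$. Let $p$ be the degree-$j$ part of $f$, scaled so that $\|p\|_2=1$. Hölder's inequality gives, for $0<t\le\frac12$,
$$\sqrt{W_j(f)}=\mathsf E[fp]\le\|f\|_{1/(1-t)}\|p\|_{1/t}\le e^{Et}\|p\|_{1/t}.\tag{9}$$

*Step 1: from norms to entropies.* Put $t=(1-s)/2$ with $0\le s<1$. Let $\mu_s$ be the distribution proportional to $|p|^{1/t}$. Let $K(s)=d\ln2-H(\mu_s)$, where $H$ is Shannon entropy. Direct differentiation gives $\frac{d}{ds}\,2\ln\|p\|_{1/t}=K(s)$. Since $\ln\|p\|_{1/t}$ is convex in $t$, the function $K$ is nondecreasing. Therefore
$$\ln W_j(f)\le\inf_{0\le s<1}\Big(E(1-s)+\int_0^sK\Big)=\int_0^1\min\{E,K(s)\}\,ds.\tag{10}$$

*Step 2: a two-point function.* For $\sigma=\tanh y\in[0,1)$, let $g_s(\sigma)=\cosh(sy)/\cosh y$, and let $g_s(1)=0$. We claim that $g_s(\sigma)$ is a strictly decreasing concave function of $D(\sigma)$. Since $dD/dy=y/\cosh^2y$,
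$$-\frac{dg_s}{dD}=\frac{\cosh(sy)\sinh y-s\sinh(sy)\cosh y}{y}.$$
The numerator vanishes at $0$. Its derivative is $(1-s^2)\cosh(sy)\cosh y$, which is positive and increasing. So the ratio is positive and increasing, which proves the claim.

*Step 3: bounding $K$.* Let $x^l$ denote $x$ with coordinate $l$ flipped. We have $\sum_lp(x^l)=(d-2j)p(x)$, and hence $\sum_l|p(x^l)|\ge d(1-2u)|p(x)|$. Multiply by $|p(x)|^{1/t-1}$, sum over $x$ and normalize:
$$1-2u\le\frac1d\sum_{l,x}\mu_s(x)^{1-t}\mu_s(x^l)^t=\frac1d\sum_e\mu_s(e)\,g_s(\sigma_e).$$
Here $e$ ranges over cube edges of positive mass, and $(1\pm\sigma_e)/2$ are the conditional probabilities of the endpoints of $e$. The weights $\mu_s(e)/d$ sum to one. For $X\sim\mu_s$, the chain rule gives
$$\sum_e\mu_s(e)D(\sigma_e)=\sum_l\big(\ln2-H(X_l\mid X_{-l})\big)\ge K(s).$$
Define $\sigma(s)\in[0,1]$ by $dD(\sigma(s))=K(s)$. Step 2 and Jensen's inequality now give $g_s(\sigma(s))\ge1-2u$.

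*Step 4: integration.* Fix $\sigma=\tanh y\in(0,1)$. If $\sigma(s)>\sigma$, then $g_s(\sigma)>1-2u$, so $sy\ge\operatorname{arcosh}_+((1-2u)\cosh y)$. The set of such $s$ therefore has measure at most
$$1-\frac{\operatorname{arcosh}_+\big((1-2u)/\sqrt{1-\sigma^2}\big)}{\operatorname{artanh}\sigma}.$$
The right side of (10) equals $d\int_0^\rho\operatorname{artanh}(\sigma)\,|\{s:\sigma(s)>\sigma\}|\,d\sigma$. By (7), this is at most $d\Phi(\rho,u)$. ∎

**Lemma 3.** *Suppose that $E=dD(\rho)\in[1,d/2]$. Let $b$ be the density of the uniform distribution on the ball $\{z:\sum_lz_l\ge\rho d\}$. Then:*

*(i) $\max b\lesssim\sqrt E\,e^E$.*

*(ii) For $|S|=j\le du^*$, we have $\hat b(S)\ge\prod_{i=0}^{j-1}\zeta(i/d)$ and $W_j(b)\ge e^{d\Phi(\rho,j/d)}/\sqrt{8j+1}$.*

*Proof.* (i) For bounded $d$, use $b\le2^d$. Otherwise let $m=\lceil\sqrt{d/E}\rceil$, and consider the $m$ smallest attainable values $\sigma\ge\rho$ of $\frac1d\sum_lz_l$. They satisfy $\sigma\le\rho+2m/d\le0.95$ once $d$ exceeds an absolute constant. On $[0,0.95]$ we have $D'(\sigma)\le2\sigma$, so (5) gives
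$$dD(\sigma)\le E+4m(\rho+2m/d)\le E+O(1).$$
By (6), each of these $m$ layers has measure $\gtrsim e^{-E}/\sqrt d$. So the ball has measure $\gtrsim e^{-E}/\sqrt E$.

(ii) Let $Z$ be uniform on a layer $\sum_lz_l=\sigma d$ with $\sigma\ge\rho$, and let $\lambda_i=\mathsf E[Z_1\cdots Z_i]$. Multiplying inside the expectation by $\sum_lZ_l$ gives
$$\sigma d\,\lambda_i=i\lambda_{i-1}+(d-i)\lambda_{i+1}.$$
We show by induction that $\lambda_{i+1}/\lambda_i\ge\zeta(i/d)$ for $i<j$. First, $\lambda_1/\lambda_0=\sigma\ge\zeta(0)$. For the step, put $v=i/d$. The hypothesis and the monotonicity of $\zeta$ give $\lambda_i/\lambda_{i-1}\ge\zeta(v)$. Thus
$$\frac{\lambda_{i+1}}{\lambda_i}\ge\frac{\rho-v/\zeta(v)}{1-v}=\zeta(v).$$
Averaging over layers proves the first claim. By monotonicity, the product is at least $\exp(d\int_0^{j/d}\ln\zeta)$. The second claim follows from (6) and (8), and is trivial for $j=0$. ∎

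**Proof of Lemma 2.** Put $\epsilon'=\epsilon-\frac12\ln\epsilon\ge\max\{1,\epsilon/2\}$. Let $b$ be the density of Lemma 3 with $E=\epsilon'$. Then $b\le Ce^\epsilon$ for an absolute constant $C\ge1$.

*Step 1: the cost of reducing the budget.* At a budget $E=dD(\rho)$, we have $\psi_j'(E)=\partial_\rho\Phi/\operatorname{artanh}\rho$. This is at most $1$ by (7). If $E\ge4j$, then $\rho^2\ge4j/d\ge4u$, where $u=\min\{j,d-j\}/d$. In that case
$$\partial_\rho\Phi\le\int_0^u\frac{2\,dv}{\sqrt{\rho^2-4v}}=\rho-\sqrt{\rho^2-4u}\le\frac{4u}\rho,$$
so $\psi_j'(E)\le4u/\rho^2\le4j/E$. Consequently
$$\psi_j(\epsilon)-\psi_j(\epsilon')\le\tfrac12\ln\epsilon\cdot\min\{1,8j/\epsilon\}\le\tfrac12\ln(8j).$$

*Step 2: a level where the ball is heavy.* Now let $\rho$ and $u^*$ correspond to $\epsilon'$. Put $j^*=du^*$ and $i=\min\{j,d-j,\lfloor j^*\rfloor\}$. If $i=\min\{j,d-j\}$, then $\psi_i=\psi_j$. Otherwise $i=\lfloor j^*\rfloor$. Using $\rho d=2\sqrt{j^*(d-j^*)}$ and $\operatorname{arcosh}a\le\ln(2a)$, we then get
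$$\psi_j(\epsilon')-\psi_i(\epsilon')\le\int_i^{j^*}\ln\frac{4j^*}v\,dv\le\int_0^1\ln\frac{4(i+1)}{i+v}\,dv\le1+\ln4 .$$
In either case, Step 1 and Lemma 3 give $W_i(b)\gtrsim e^{\psi_j(\epsilon)}/j$.

*Step 3: moving the weight to level $j$.* Fix $S$ with $|S|=i$. As $n$ runs from $0$ to $d$, the size of $S\triangle[n]$ moves in unit steps from $i$ to $d-i$. So it equals $j$ for some $n$. Any such $n$ equals $j-i+2|S\cap[n]|$, and hence lies in a fixed set of $i+1$ values.

One value of $n$ therefore works for sets carrying at least $1/(i+1)$ of $W_i(b)$. For $g=b\chi_{[n]}$ we have $\hat g(S\triangle[n])=\hat b(S)$. Thus $W_j(g)\gtrsim e^{\psi_j(\epsilon)}/j^2$.

*Step 4: privacy.* By the triangle inequality, either the positive or the negative part of $g$ has level-$j$ weight at least $W_j(g)/4$. Call that part $g_0$. It satisfies $0\le g_0\le Ce^\epsilon$ and $\mathsf Eg_0\le1$. Set
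$$f=\frac{2C+g_0}{2C+\mathsf Eg_0}.$$
Then $\max f/\min f\le1+e^\epsilon/2\le e^\epsilon$, so $f\in\mathcal F_\epsilon$. Finally, $W_j(f)\ge W_j(g_0)/(2C+1)^2$. ∎

**Proof of Theorem 3(b).** *Upper bound.* If $\epsilon<8k$, then $k^2\le\epsilon$ forces $k$ and $\epsilon$ to be bounded. Since $V$ is nonincreasing in $\epsilon$, Theorem 2 at budget $1$ gives $V\lesssim d^k\lesssim(d/2\epsilon)^k$.

Now let $\epsilon\ge8k$. Take $\epsilon'$, $b$ and $C$ as in the last proof, with $dD(\rho)=\epsilon'$. Use the single density $f=(2C+b)/(2C+1)\in\mathcal F_\epsilon$. By (5), $\rho^2\ge\epsilon/(2d)\ge4k/d$, so $k\le du^*$. For $v\le k/d$,
$$\zeta(v)\ge\tfrac12\big(\rho+\sqrt{\rho^2-4v}\big)\ge\rho(1-2v/\rho^2)\ge\rho(1-4k/\epsilon).$$
Lemma 3 gives $\hat b(S)\ge e^{-8k^2/\epsilon}\rho^{|S|}\gtrsim\rho^{|S|}$ for $|S|\le k$. Using (5) again,
$$V\lesssim\sum_{j=1}^k\binom kj\rho^{-2j}\le\Big(\frac{1+\rho^2}{\rho^2}\Big)^k\le\Big(\frac d{2\epsilon'}\Big)^k(1+\rho^2)^{2k}.$$
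Here $(1+\rho^2)^{2k}\le e^{4k\epsilon/d}\le e^4$ and $(\epsilon/\epsilon')^k\le e^{k\ln\epsilon/\epsilon}\le e$.

*Lower bound.* We use the classical moment estimate for Gaussian chaos. Let $p$ be homogeneous of degree $k$ with $\|p\|_2=1$, and let $q$ be even. Replacing its coefficients by their absolute values, and its variables by independent standard Gaussians, cannot decrease $\mathsf Ep^q$. The resulting polynomial is given by a symmetric $k$-tensor that vanishes on repeated indices and has squared Frobenius norm $1/k!$.

Wick's formula expresses its $q$th moment as a sum over $(kq-1)!!$ pairings. A pairing that joins two slots of the same factor contributes zero. Any other contributes at most $(k!)^{-q/2}$, because the Frobenius norm is submultiplicative under contraction of two tensors.

Since $(kq-1)!!\le\sqrt2(kq/e)^{kq/2}$, inequality (9) gives
$$W_k^*\le2e^{2\epsilon/q}(kq/e)^k/k!.$$
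Choose an even $q\in[2\epsilon/k,\,2\epsilon/k+2)$. Then
$$W_k^*\le2(1+k/\epsilon)^k(2\epsilon)^k/k!\le2e\,(2\epsilon)^k/k!.$$
As $d\ge k^3$, we have $\binom dk\gtrsim d^k/k!$. Hence
$$V\ge\binom dk\Big/W_k^*\gtrsim(d/2\epsilon)^k.\tag{11}$$
∎

### A.3 Lower bounds for all protocols

For a randomizer $Q$, put $I_S(Q)=\mathsf E\,\hat f_Y(S)^2$, where $Y$ is the output on a uniform input. For a sequentially interactive protocol run on i.i.d. records from $P$, put
$$J_S(P)=\sum_{i=1}^N\mathsf E\,I_S(Q_i).$$
The expectation is over the seed and the earlier messages. Every posterior lies in $\mathcal F_\epsilon$, so
$$w\in\mathcal W,\qquad\text{where }w_j=\frac1N\sum_{|S|=j}J_S(P).\tag{12}$$
For a non-interactive protocol, $J_S$ does not depend on $P$. We will also use the following consequence of Hölder's inequality, valid for any random variable $\Delta$:
$$\mathsf E|\Delta|\ge(\mathsf E\Delta^2)^{3/2}/(\mathsf E\Delta^4)^{1/2}.\tag{13}$$

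**Lemma 4.** *Let $c_0=1/200$. Fix a sequentially interactive protocol, a random $k$-set $\beta$, a family $\mathcal S$ of nonempty sets, and numbers $\delta_S\ge0$ for $S\in\mathcal S$. Suppose that, with all sums restricted to $\mathcal S$:*

*(i) $\sum_{S\subseteq\beta}\delta_S^2=\alpha^2>0$ for every possible $\beta$;*

*(ii) for some $n\ge1$, the vector $(\chi_S(x))_{S\in\mathcal S}$ takes at most $2^n$ values, and $\sum_S\delta_S^2\le c_0/n$;*

*(iii) $\sum_S\Pr[S\subseteq\beta]\,\delta_S^4J_S(P)\le c_0\alpha^2$ for every $P$.*

*Then the protocol has i.i.d. error at least $\alpha/50$.*

*Proof.* For use in Corollary 2, we assume only $|\chi_S|\le\sqrt2$ in place of $|\chi_S|=1$.

*The prior.* Let $\xi_S$ be independent uniform signs, and let $\varphi_\xi=\sum_S\delta_S\xi_S\chi_S$. Call $\xi$ *good* if $\|\varphi_\xi\|_\infty\le\frac12$. By (ii), Hoeffding's inequality and a union bound, $\xi$ fails to be good with probability
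$$\gamma\le2^{n+1}e^{-n/(16c_0)}<2\cdot10^{-5}.$$
Let $P_\xi$ have density $1+\varphi_\xi$ if $\xi$ is good, and be uniform otherwise. Let $\Pi_\xi$ be the resulting law of the transcript, including the seed.

*The signs are hard to guess.* Let $\xi^S$ be $\xi$ with sign $S$ flipped, and suppose both are good. Under $P_\xi$, the output of a randomizer $Q$ has density $\mathsf E[f_y(1+\varphi_\xi)]\ge\frac12$ relative to its output on a uniform input. Flipping the sign changes this density by $\pm2\delta_S\hat f_y(S)$. So the two output laws have $\chi^2$ divergence, and hence KL divergence, at most $8\delta_S^2I_S(Q)$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\Pi_\xi,\Pi_{\xi^S})\le2\delta_S\sqrt{J_S(P_\xi)}.$$
Put $\tau_S=\mathsf E_\xi\mathrm{TV}(\Pi_\xi,\Pi_{\xi^S})$ and $\pi_S=\Pr[S\subseteq\beta]\,\delta_S^2/\alpha^2$. By (i), the $\pi_S$ sum to one. Cauchy–Schwarz and (iii) give
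$$\sum_S\pi_S\tau_S\le2\gamma+2\sqrt{c_0}\le\tfrac12.$$

*From signs to total variation.* Draw $\xi'$ independently from the posterior of $\xi$ given the transcript. Since $\xi'_S$ is a guess made from the transcript alone, $\Pr[\xi'_S\ne\xi_S]\ge(1-\tau_S)/2$. Draw $\beta$ and a uniform point $z$ independently of everything else, and let
$$\Delta=\sum_{S\subseteq\beta}\delta_S(\xi_S-\xi'_S)\chi_S(z).$$
Then $\mathsf E\Delta^2=4\alpha^2\sum_S\pi_S\Pr[\xi_S\ne\xi_S']$ lies in $[\alpha^2,4\alpha^2]$. Each of $\xi$ and $\xi'$ is uniform, so
$$\mathsf E\Delta^4\le16\cdot3\,\mathsf E\Big(\sum_{S\subseteq\beta}\delta_S^2\chi_S(z)^2\Big)^2\le96\alpha^4.$$
By (13), $\mathsf E|\Delta|\ge\alpha/10$.

The event that $\xi$ or $\xi'$ is not good contributes at most $2\alpha\sqrt{2\gamma}\le\alpha/50$ to $\mathsf E|\Delta|$. When both are good, (2) shows that $\mathsf E_z|\Delta|$ is twice the total variation distance between the $\beta$-marginals of $P_\xi$ and $P_{\xi'}$. Both $\xi$ and $\xi'$ have the same joint law with the transcript. By the triangle inequality through the estimate, this case contributes at most four times the i.i.d. error. So that error is at least $(\alpha/10-\alpha/50)/4=\alpha/50$. ∎

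We next pass from i.i.d. records to fixed datasets.

**Lemma 5.** *For every $c>0$ there is $c'>0$, depending only on $c$, such that any sequentially interactive protocol with i.i.d. error at least $c\sqrt{V/N}$ has error at least $c'\sqrt{V/N}$.*

*Proof.* *Large $k$.* By (2), sampling changes a marginal by at most $\frac12\sqrt{2^k/N}$ in expected total variation. So the claim holds if $V\ge2^k/c^2$.

Apply Lemma 1 with $\rho=0.91$ and $j=\lfloor k/2\rfloor\ge1$. Here $u^*>\frac14$, so $\zeta\le0.91$ on $[0,\frac14]$, while $\zeta\le1$ on $[0,\frac12]$. By (8), $\Phi(\rho,u)\le h(u)+u\ln0.91$. With (3) and (6), this gives
$$V\ge\binom kj\frac{0.91^{-j}}{\sqrt{8j}}.$$
Hence $V\ge2^k/c^2$ whenever $k$ exceeds some $k_0(c)$. In all remaining cases $V$ is bounded in terms of $c$, so it suffices to show that every protocol has error $\gtrsim1/\sqrt N$.

*Bounded $V$.* Draw the records uniformly. Given the transcript, they are independent, with densities at most $e^{d/2}$. So each has conditional entropy at least $d(\ln2-\frac12)\ge d/6$. A sign of variance $v$ has entropy at most $\sqrt v$. By subadditivity of entropy and Jensen's inequality, the conditional variances of the $Nd$ bits average at least $1/36$.

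Pick a uniform attribute $l$, and let $U$ be its sum over all users. Let $U'$ be the same sum for an independent posterior draw of the dataset. Then $\mathsf E(U-U')^2\ge N/18$ and $\mathsf E(U-U')^4\le48N^2$. By (13), $\mathsf E|U-U'|\gtrsim\sqrt N$. An estimate of a marginal containing $l$ gives an estimate of $U/N$ that is off by at most twice the total variation error. The triangle inequality completes the proof. ∎

**Proof of the lower bound in Theorem 1.** Fix a non-interactive protocol, and first let $N\ge kV$. Average over all $k$-sets $\beta$. Convexity of $1/x$ and (12) give
$$\mathsf E_\beta\sum_{\emptyset\ne S\subseteq\beta}\frac1{J_S}\ge\sum_{j=1}^k\frac{a_j}{Nw_j}\ge\frac VN,$$
with the convention $1/0=\infty$. Fix a set $\beta$ whose sum is at least $V/N$, and let $\mathcal S$ consist of its nonempty subsets. Choose $\delta_S^2\le c_0/J_S$ with sum $\alpha^2=c_0V/N$. The hypotheses of Lemma 4 hold with $n=k$. Lemmas 4 and 5 give $R\gtrsim\sqrt{V/N}$.

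For smaller $N$, note that $R(mN)\le R(N)$ for every positive integer $m$: run a protocol on $m$ groups and average the tables. Choosing $kV\le mN\le2kV$ gives $R(N)\gtrsim k^{-1/2}$. ∎

**Proof of Corollary 1.** Let $V_1=\binom dk/W_k^*\le V$. If $k\le\sqrt d$, then
$$\binom{d+k}k\Big/\binom dk\le e^{k^2/(d-k+1)}\le e^2.$$
So in case (a), Theorem 2 and (1) give $V\asymp V_1\asymp\binom dk/\kappa$. In case (b), Theorem 3(b) and (11) give $V\asymp V_1\asymp(d/2\epsilon)^k$.

Let $N\ge V$. By (12), some $k$-set $\beta$ has $J_\beta\le N/V_1$. Apply Lemma 4 with $\mathcal S=\{\beta\}$, $n=1$ and $\delta_\beta^2=c_0V_1/N$, and then apply Lemma 5. This gives $R\gtrsim\sqrt{V/N}$. For $N<V$, the inequality $R(mN)\le R(N)$ gives $R\gtrsim1$. The upper bound follows from Theorem 1 and the trivial bound $R\le1$. ∎

**Proof of Theorem 4.** Let $w^\circ\in\mathcal W$ attain $V$. First-order optimality gives $\sum_ja_jw_j/(w_j^\circ)^2\le V$ for all $w\in\mathcal W$. Let $\beta$ be uniform. Let $\mathcal S$ contain all sets with $1\le|S|\le k$, and put
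$$\delta_S^2=\frac{c_0\binom dj}{Nw_j^\circ}\qquad(j=|S|).$$
Condition (i) of Lemma 4 holds with $\alpha^2=c_0V/N$. Condition (ii) holds with $n=d$, since $\sum_S\delta_S^2\le\binom dk\alpha^2\le c_0/d$. For (iii), take $w$ from (12):
$$\sum_S\Pr[S\subseteq\beta]\,\delta_S^4J_S(P)=\frac{c_0^2}N\sum_j\frac{a_jw_j}{(w_j^\circ)^2}\le c_0\alpha^2 .$$
Lemmas 4 and 5 complete the proof. ∎

**Proof of Corollary 2.** For $\omega\in\mathbb Z_r^d$, let
$$\chi_\omega(x)=\cos\frac{2\pi\langle\omega,x\rangle}r+\sin\frac{2\pi\langle\omega,x\rangle}r .$$
These functions are orthonormal and bounded by $\sqrt2$, with $\chi_0=1$. Those with $\operatorname{supp}\omega\subseteq\beta$ span the functions of the attributes in $\beta$. So (1), (2) and Lemma 4 hold for this basis with the same proofs. There are $\binom dj(r-1)^j$ indices with support size $j$, and $\binom kj(r-1)^j$ of them lie within a given $\beta$.

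For the upper bound, each user samples an index $\omega$ of support size $1\le j\le k$ with probability $p_\omega=\Lambda_r^{-1}\sqrt{\binom kj/\binom dj}$. The user sends $\omega$ and a sign with mean $\tanh(\epsilon/2)\chi_\omega(x)/\sqrt2$, which is $\epsilon$-LDP. Rescaling gives unbiased coefficient estimates with variance $\lesssim1/(p_\omega\epsilon^2N)$. The sum of $1/p_\omega$ over the nonzero indices within $\beta$ is $\Lambda_r^2$, so (2) gives the claim.

For the lower bound, (1) gives $\sum_{\omega\ne0}J_\omega\le N\kappa$. By Cauchy–Schwarz, the sum of $1/J_\omega$ over the nonzero indices within $\beta$ averages at least $\Lambda_r^2/(N\kappa)$ over all $\beta$. Apply Lemma 4 as in the proof of Theorem 1, with $n=k\log_2r$ and $\alpha^2=c_0\Lambda_r^2/(N\kappa)$. Since $\kappa\asymp\epsilon^2$, the claim follows. ∎
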